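# Nested Online Conformal Prediction at All Levels and on All Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online conformal prediction calibrates prediction sets on arbitrary data, with a coverage error of order $1/T$ after $T$ rounds. This guarantee concerns one coverage level, averaged over all inputs. This work determines how much of it survives when the sets must be nested and valid at every level and on every group of inputs. A first scheme calibrates the continuum of levels on every data sequence. It matches the single-level coverage and regret bounds up to constants and an additive coverage term $(\log T)/T$, which no nested scheme can avoid. A second scheme also handles overlapping groups, for adversarial labels and inputs drawn from an unknown, boundedly drifting law. It shows that the minimax error is the hereditary discrepancy of the groups divided by $T$, up to logarithmic factors, and that this error is attainable with sublinear regret. The rate is polynomially faster than $T^{-1/2}$ for every class of finite Vapnik–Chervonenkis (VC) dimension. Both schemes accept prior information and intermittent feedback.

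## I. Introduction

A deployed predictor often serves users who tolerate different risks and belong to different populations. Its prediction sets should then be valid at each requested level and on each relevant group. They should also be *nested*: a 95% set must contain the 90% set.

*Online conformal prediction* (OCP) solves this problem for one level and one group. *Adaptive conformal inference* (ACI) [1] attains a coverage error of order $1/T$ on any sequence. *Intermittent mirror OCP* (IM-OCP), due to Wang, Zecchin, and Simeone [2], adds a prior and, following [3], tolerates missing feedback. Copies of these schemes run at different levels can produce sets that are not nested. *Bayesian ACI* (B-ACI) [4] is nested, but has no adversarial coverage guarantee.

Recent schemes enforce nestedness on a finite list of levels [5]–[7]. For MultiQT [5], the coverage bounds grow polynomially with the number of levels, and the regret is aggregated over levels. A separate literature treats $k$ overlapping groups at one level [8]–[11]. Its error bounds are of order $T^{-1/2}$ or larger unless $T$ is exponential in $k$ (see the comparison in [11]).

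Table I places this work among these schemes. The contributions are as follows.

- *Dithered mirror OCP (DM-OCP):* We introduce a scheme that is nested over all levels in $(0,1)$. At every level it has the coverage and regret of ACI, up to constants and an additive $(\log T)/T$ in coverage (Theorem 1).
- *Balanced mirror OCP (BM-OCP):* We calibrate arbitrary base forecasts at all levels and on all groups of a class (Theorem 3). For random inputs and adversarial labels, the error is $\tilde O(\sqrt k/T)$ for $k$ groups and $\tilde O(1/T)$ for all boxes in a fixed dimension. For a fixed VC dimension $V\ge2$, it is $\tilde O(T^{-1/2-1/(2V)})$.
- *Optimality:* We prove that the additive term is necessary, and that the rate of BM-OCP is optimal up to logarithmic factors for every VC class (Theorems 2 and 4).

**Table I. Guarantees of existing and proposed schemes**

| | IM-OCP [2] | B-ACI [4] | MultiQT [5] | Group ACI [9], [10] | DM-OCP | BM-OCP |
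|---|---|---|---|---|---|---|
| long-term coverage | ✓ | ✗ | ✓ | ✓ | ✓ | ✓ |
| nested sets | ✗ | ✓ | ✓ | ✗ | ✓ | ✓ |
| coverage factor for $d$ levels | – | – | poly $d$ | – | none | polylog $d$ |
| regret at each level | ✓ | ✓ | ✗ | ✓ | ✓ | ✓ |
| overlapping groups | ✗ | ✗ | ✗ | ✓ | ✗ | ✓ |
| adversarial inputs | ✓ | ✓ | ✓ | ✓ | ✓ | one group only |

## II. Background

### A. Nested Set Prediction

At round $t\le T$, where $T\ge2$, the learner observes an input $X_t$. Given a score $s(X_t,y)\in(0,B]$, it outputs for each coverage level $a=1-\alpha\in(0,1)$ the set
$$\mathcal C_t(a)=\{y:s(X_t,y)\le r_t(a)\}.$$
The scheme is *nested* if $r_t(a)$ is nondecreasing in $a$. An adversary, who sees the past and the current sets, chooses the true score $r_t^*=s(X_t,Y_t)$. We write $c_t(a)=\mathbb 1\{r_t^*\le r_t(a)\}$.

The feedback $c_t(\cdot)$ arrives with a known probability $p_t\ge p>0$. The learner retains it with probability $p/p_t$, in which case the round is called *used*. Given the past and the current score, each round is thus used with probability exactly $p$.

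A *group* is a function $g:\mathcal X\to\{0,1\}$. The cumulative coverage error is
$$D_t(a,g)=\sum_{i\le t}g(X_i)\,(c_i(a)-a),$$
and $\hat D_t(a,g)$ is the same sum over used rounds. We omit $g$ when $g\equiv1$, and the rates in Sec. I refer to $D_T/T$. For $p=1$ we have $\hat D_t=D_t$. In general,
$$\mathbb E D_T(a,g)=\mathbb E\hat D_T(a,g)/p,\tag{1}$$
so a bound on $\hat D_T$ controls the expected error considered in [2], [3].

Regret is measured with the quantile loss $\ell_a(r,r^*)=(\mathbb 1\{r^*\le r\}-a)(r-r^*)$. By convexity, for every $u$,
$$\ell_a(r_t(a),r_t^*)-\ell_a(u,r_t^*)\le(c_t(a)-a)(r_t(a)-u).\tag{2}$$

### B. Single-Level Calibration

ACI updates its threshold as $r_{t+1}=r_t+\eta(a-c_t(a))$. With $\eta=B/N$ and full feedback, it has $|D_T(a)|=O(N)$ and regret $O(BN+BT/N)$ against every fixed threshold. IM-OCP takes this step after applying a mirror map built from the prior's distribution function. Faster coverage thus comes with a larger regret bound. A related cost on independent data is known to be unavoidable [12], [13].

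### C. Discrepancy

Let $\mathcal G$ be a class of groups that contains $g\equiv1$ and satisfies the usual measurability conditions. Let $\Pi$ be the largest number of distinct patterns that $\mathcal G$ induces on $T$ inputs. For VC dimension $V$, we have $\Pi\le(T+1)^V$. The *hereditary discrepancy* is
$$\operatorname{disc}_T(\mathcal G)=\sup_{n\le T}\ \sup_{x_1,\dots,x_n}\ \min_{\sigma\in\{\pm1\}^n}\ \sup_{g\in\mathcal G}\Big|\sum_i\sigma_ig(x_i)\Big|.$$

The *factorization norm* $\gamma_n$ is the least $\gamma$ such that any $n$ inputs admit vectors with
$$g(x_i)=\langle w_g,\phi_i\rangle,\qquad\|w_g\|\le\gamma,\qquad\|\phi_i\|\le1 .$$
It is nondecreasing, and $1\le\gamma_n\le\sqrt{\min\{n,|\mathcal G|\}}$. By [14], for an absolute constant $C$,
$$\frac{\gamma_T}{C\log(2\Pi)}\le\operatorname{disc}_T(\mathcal G)\le C\sqrt{\log(2\Pi)}\,\gamma_T.\tag{3}$$
The discrepancy is polylogarithmic for boxes in a fixed dimension, and is $O(T^{1/2-1/(2V)})$ for fixed $V\ge2$ [15].

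## III. Dithered Mirror Online Conformal Prediction (DM-OCP)

### A. Algorithm Development

*1) Grid encoding prior information:* Fix $N\ge1$ and a grid $0=q_0<q_1<\dots<q_N=B$ with largest gap $h$. Taking $q_j$ as the $j/N$-quantile of a prior gives a discrete version of the mirror map in [2]. If the prior is first mixed equally with the uniform law, then $h\le2B/N$.

*2) Threshold update:* The state is a buffer of $N$ numbers in $[0,1)$, refilled from a *dither* sequence $\xi_1,\xi_2,\dots$

> **Algorithm 1: DM-OCP**
>
> Initialize the buffer as $\{(j-\tfrac12)/N\}_{j=1}^N$. At each round $t$:
> 1. Output $r_t(a)=q_{n_t(a)}$, where $n_t(a)$ counts the buffer entries that are at most $a$.
> 2. If the round is used and $q_{j-1}<r_t^*\le q_j$, replace the $j$-th smallest entry by the next dither point.

The sets are nested by construction. Level $a$ covers exactly when the $j$-th smallest entry is at most $a$, so the feedback identifies the entry to remove. It also follows that, on the $i$-th used round,
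$$n_{t+1}(a)=n_t(a)+\mathbb 1\{\xi_i\le a\}-c_t(a).\tag{4}$$

This is the ACI step with the target $a$ replaced by a binary variable. At one level with independent dither, it is essentially the frugal quantile estimator of [16]. The new element is that all levels share one low-discrepancy dither.

*3) Choice of dither:* Let $v_0,v_1,\dots$ be the binary van der Corput sequence. The *plain* dither is $\xi_i=v_{i-1}$.

The *shuffled* dither consists of independent blocks of length $M=N^2$. Block $m\ge0$ lists the points $(j+v_m)/M$, $0\le j<M$, in a private random order. This order is uniform among those for which every prefix satisfies $|\sum_i(\mathbb 1\{\xi_i\le a\}-a)|\le5N$ for all $a$.

### B. Theoretical Guarantees

All proofs are in the Appendix. We first record the properties of the dither.

**Lemma 1.** *(i) For all $t$ and $a$, the quantity $|\sum_{i\le t}(\mathbb 1\{\xi_i\le a\}-a)|$ is at most $\log_2(2t)$ for the plain dither, and at most $5N+\log_2(2t)$ for the shuffled dither.*

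*(ii) Fix $a$, and let each $y_i\in[-1,1]$ be chosen before $\xi_i$ is revealed. Within a shuffled block, given the past, the expected largest absolute partial sum of $(\mathbb 1\{\xi_i\le a\}-a)y_i$ is at most $4N$.*

Let $\mathrm{Reg}_T(a,u)=\mathbb E\sum_{t\le T}[\ell_a(r_t(a),r_t^*)-\ell_a(u,r_t^*)]$.

**Theorem 1.** *With the shuffled dither, every realization of DM-OCP satisfies*
$$\sup_{a\in(0,1)}|\hat D_t(a)|\le6N+\log_2(2t)\qquad\text{for all }t.$$
*Moreover, for all $a\in(0,1)$ and $u\in[0,B]$,*
$$\mathrm{Reg}_T(a,u)\le\frac{N(|r_1(a)-u|+4B)}{p}+\Big(\frac h2+\frac{4B}N\Big)T.$$
*With the plain dither, the first bound becomes $N+\log_2(2t)$, and the second becomes*
$$N|r_1(a)-u|/p+hT/2+(B/p+hT)\log_2(2T).$$

For $h=O(B/N)$, the shuffled dither recovers the bounds of Sec. II-B at all levels at once. If $pT\ge1$, the choice $N=\lceil\sqrt{pT}\rceil$ gives regret $O(B\sqrt{T/p})$ and expected coverage error $O(1/\sqrt{pT})$. For fixed $N$ and $p=1$, the coverage error is $O((\log T)/T)$. This order is the best possible.

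**Theorem 2.** *There is an absolute constant $c>0$ such that every nested scheme, on every realization, satisfies*
$$\max_{t\le T}\sup_a|D_t(a)|\ge c\log T.$$

## IV. Balanced Mirror Online Conformal Prediction (BM-OCP)

We now add groups and time-varying base forecasts, and rescale so that $B=1$. Fix levels $0=a_0<a_1<\dots<a_d<a_{d+1}=1$. The grid $a_i=i/(2T)$ serves all levels, since rounding $a$ changes $D_t$ by at most $1$. Along with $X_t$, the learner receives arbitrary forecasts $b_{t,1},\dots,b_{t,d}\in[0,1]$, such as the quantiles of a Bayesian model.

The scores remain adversarial. We assume that the law $P_t$ of $X_t$ given the past satisfies
$$\mu/\kappa\le P_t\le\kappa\mu\tag{5}$$
for an unknown distribution $\mu$ and a known constant $\kappa\ge1$. The adversary may choose $P_t$ within this band. Some input randomness is needed: with freely chosen inputs, level $1/2$ contains the adaptive vector balancing game, in which the imbalance can be forced to grow exponentially large in the number of groups [17], [18].

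### A. Algorithm Development

*1) Nested thresholds from outcome costs:* Let $J_t\in\{0,\dots,d\}$ count the levels that miss, so that $c_t(a_i)=\mathbb 1\{J_t<i\}$. Calibration asks that $J_t$ have frequencies $\pi_j=a_{j+1}-a_j$.

Suppose we are given costs $W(0),\dots,W(d)$ and positive weights $\omega_1,\dots,\omega_d$ that sum to one. Form the points
$$\Omega_j=\sum_{i\le j}\omega_i,\qquad H_j=W(j)+\sum_{i\le j}\omega_ib_{t,i},\qquad0\le j\le d.\tag{6}$$
Set $r_t(a_i)$ to the slope of their greatest convex minorant on $[\Omega_{i-1},\Omega_i]$, clipped to $[0,1]$. This is a weighted variant of the isotonic step in [5]. Write $y_{t,i}=(c_t(a_i)-a_i)(r_t(a_i)-b_{t,i})$.

**Lemma 2.** *These thresholds are nested, and for every score,*
$$W(J_t)\le\min_jW(j)+1,\qquad\sum_i\omega_iy_{t,i}\le\mathbb E_\pi W-W(J_t).$$

*2) A prior learned from past inputs:* Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and set
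$$L=\Big\lceil\log_2\frac{8(d+1)\Pi T}{\varepsilon\delta}\Big\rceil,\qquad\gamma=\gamma_{\lceil\varepsilon^2pT\rceil},\qquad\Gamma=\gamma\sqrt{6L}.$$
For each power of two $n<T$, rounds $n+1,\dots,\min\{2n,T\}$ form an *epoch*. It is *active* if $n\ge8C_0L$, with $C_0$ as in Lemma 3. For an active epoch, let
$$m=\lceil\varepsilon^2pn/(8C_0L)\rceil,\qquad\rho=1/m .$$
Let $\mathcal G'\subseteq\mathcal G$ contain one group for each pattern on the first $n/4$ inputs.

**Lemma 3.** *There are integers $C_0,K\ge1$, depending only on $\kappa$, with the following property. From the first $n$ inputs one can construct features $\psi(x)$ and vectors $(w_g)_{g\in\mathcal G'}$, all of norm at most one, and a distribution $\hat P$ on at most $n$ inputs. Put $e_g=g/\Gamma-\langle w_g,\psi\rangle$. With probability at least $1-2^{-L}$, all $g\in\mathcal G'$ and all functions $u=\langle w,\psi\rangle+\sum_g\beta_ge_g$ satisfy*
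$$\mathbb E_{\hat P}e_g^2\le K\rho,\tag{7}$$
$$\mathbb E_\mu u^2\le K\big(\mathbb E_{\hat P}u^2+\rho\|\beta\|_1^2\big),\tag{8}$$
$$\mathbb E_{\hat P}|u|\le K\big(\mathbb E_\mu|u|+\rho\|\beta\|_1\big).\tag{9}$$

*3) Potential:* Let $d'=\lceil\log_2(d+1)\rceil$. Let $\chi^0(j)$ list the indicators that $j$ belongs to each dyadic subinterval of $\{0,\dots,2^{d'}-1\}$ of length at most $2^{d'-1}$. Put $\chi=(\chi^0-\mathbb E_\pi\chi^0)/(2\sqrt{d'})$, so that $\|\chi\|\le1$.

Each set $\{0,\dots,i-1\}$ is a disjoint union of at most $d'$ such intervals. Hence
$$\zeta_i(j):=\frac{\mathbb 1\{j<i\}-a_i}{2d'}=\langle w_i',\chi(j)\rangle\quad\text{for some }\|w_i'\|\le1.$$

Write $\Psi(x,j)=\psi(x)\otimes\chi(j)$, and let $\hat{\mathbb E}$ denote expectation under $\hat P\times\pi$. The family $\mathcal F$ of *tests* consists of

- the functions $g(x)\zeta_i(j)/\Gamma$, for $g\in\mathcal G'$ and $1\le i\le d$;
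- the functions $\langle\Psi(x',j'),\Psi(x,j)\rangle$, for $(x',j')$ in the support of $\hat P\times\pi$.

Note that $|\mathcal F|\le2^L$. With a small constant $c=c(\kappa)>0$ fixed in Appendix F, set
$$\theta=\frac\varepsilon{32},\qquad\lambda=c\theta,\qquad\eta=\frac{\lambda p\theta}{16LK\kappa}.$$
For each $f\in\mathcal F$, define
$$f_0=f,\qquad f_{l+1}=f_l-\eta\langle\hat{\mathbb E}[f_l\Psi],\Psi\rangle,\tag{10}$$
$$\sigma_{f,l}=2p\kappa K\lambda^2(\hat{\mathbb E}f_l^2+\rho)+p\theta\lambda\rho,$$
$$\nu_{f,-1}=\frac{p\theta e^{-L}}{2|\mathcal F|},\qquad\nu_{f,l}=\frac{\nu_{f,l-1}}{1-\sigma_{f,l}}.$$

Number the rounds of the epoch from $1$. The state $S$ is the sum of the point masses $\delta_{(X_t,J_t)}$ over the used rounds of the epoch, and $S(f)$ is the corresponding sum of values of $f$. The potential is
$$\Phi_t(S)=\sum_{f\in\mathcal F}\sum_{l=0}^{n-t}\nu_{f,l}\cosh(\lambda S(f_l)).$$
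Intuitively, $S(f_l)$ is the error on test $f$ that would remain after $l$ rounds of gentle linear correction under the prior.

*4) Summary:* The costs in (6) are the increments of this potential.

> **Algorithm 2: BM-OCP**
>
> Initialize $\omega_i=1/d$. At the start of each active epoch, build $\Phi$, set $S=0$, and clear the alarm. At each round:
> 1. Set $W(j)=\Phi_t(S+\delta_{(X_t,j)})-\Phi_t(S)$. Outside active epochs, or after an alarm, set $W=0$ instead.
> 2. Output the thresholds defined by (6).
> 3. If the round is used, update $S$, multiply each $\omega_i$ by $e^{\varepsilon y_{t,i}/2}$, and renormalize.
> 4. Raise the alarm if $\lambda|S(f)|>8L$ for some $f\in\mathcal F$.

Several ingredients come from online discrepancy theory. Hyperbolic-cosine potentials with input-dependent tests appear in [19], and linear feedback in [20]. Those algorithms choose every sign, whereas here an adversary chooses the outcome and the learner pays regret to restrict it. Limited control over random points is studied in [21]. The proof of Lemma 3 combines an online factorization in the spirit of [22], Talagrand's approach to embeddings of $L_1$ [23], and a coupling as in [24].

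### B. Theoretical Guarantees

**Theorem 3.** *Assume (5). With probability at least $1-\delta$, the nested sets of BM-OCP satisfy*
$$\max_{t\le T}\ \max_{i\le d}\ \sup_{g\in\mathcal G}|\hat D_t(a_i,g)|\le\Delta:=C\,\frac{\gamma_{\lceil\varepsilon^2pT\rceil}}{\varepsilon}\,L^{3/2}\log(2d)\log T,$$
*where $C$ depends only on $\kappa$. Moreover, at every level $a_i$,*
$$\mathbb E\sum_{t\le T}\big[\ell_{a_i}(r_t(a_i),r_t^*)-\ell_{a_i}(b_{t,i},r_t^*)\big]\le\varepsilon T+\frac{2\ln d}{\varepsilon p}.$$

With $\delta=1/T$, identity (1) gives $|\mathbb E D_T(a_i,g)|/T\le(\Delta+1)/(pT)$.

When $\mathcal G=\{1\}$, the inputs can be ignored, so (5) is not needed. If also $p=1$, the scheme is deterministic and both bounds hold on every sequence. This is the setting of [5], now with polylogarithmic dependence on $d$ and a regret bound at each level.

**Theorem 4.** *For every $\mathcal G$ and $T$, there is a distribution $\mu$ with the following property. For inputs drawn independently from $\mu$, any scheme, any scores, and any level $a$,*
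$$\max_{t\le T}\ \sup_{g\in\mathcal G}\big(\mathbb E D_t(a,g)^2\big)^{1/2}\ge\tfrac15\min\{a,1-a\}^2\,\gamma_T.$$

**Corollary 1.** *Let $\mathcal G$ have VC dimension at most $V\ge1$, let $T\ge3$, and let $p=\kappa=1$. The minimax value of*
$$\Big(\mathbb E\max_{t\le T}\ \sup_{a\in(0,1),\,g\in\mathcal G}D_t(a,g)^2\Big)^{1/2},$$
*over nested schemes and against all input laws and scores, equals $\operatorname{disc}_T(\mathcal G)$ up to a factor polynomial in $V\log T$. BM-OCP attains it with regret $O(T/\log T)$ at every level $i/(2T)$.*

## V. Conclusion

Nestedness across all levels adds a term of order $(\log T)/T$ to the coverage error of OCP. With random inputs, validity on a class of groups costs its hereditary discrepancy, even when the labels are adversarial. Under intermittent feedback, the guarantees apply to the used rounds and to the expected error over all rounds. The study is theoretical, and we do not claim that the logarithmic factors or the dependence on $\varepsilon$ in Theorem 3 are optimal. Sharpening them and reducing the memory of BM-OCP remain open.

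## Appendix

### A. Proof of Lemma 1

We first show that a uniformly ordered block meets the prefix condition with probability at least $3/4$. Generate the order from the ranks of independent uniform variables $Z_1,\dots,Z_M$. The process
$$F_t=\sup_z\Big|\sum_{i\le t}(\mathbb 1\{Z_i\le z\}-z)\Big|$$
is a submartingale. The Dvoretzky–Kiefer–Wolfowitz inequality $\Pr\{F_M>x\sqrt M\}\le2e^{-2x^2}$ [25] gives $\mathbb EF_M^2\le M$. By Doob's inequality, $\max_tF_t\le2N$ with probability at least $3/4$.

Suppose that $k$ points of the block are at most $a$, so that $|k-aM|\le1$. Let $z$ be the $k$-th smallest $Z_i$, with $z=0$ if $k=0$. Then $\xi_i\le a$ exactly when $Z_i\le z$. On the event above, $|k-zM|\le2N$. Every prefix error is therefore at most $2N+M|z-a|\le4N+1\le5N$.

*(i)* An aligned run of $2^e$ van der Corput points has one point in each dyadic interval of length $2^{-e}$. Its counting error is thus at most one. The first $t$ points split into at most $\log_2(2t)$ such runs, which proves the plain case.

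A complete shuffled block $m$ has error $\mathbb 1\{v_m\le x\}-x$, where $x$ is the fractional part of $aM$. Complete blocks therefore contribute at most $\log_2(2t)$ in total. The last block contributes at most $5N$.

*(ii)* Consider first an unconditioned uniform order. Let $\phi_i$ be the fraction of unrevealed points that are at most $a$, just before $\xi_i$ is revealed. When $k$ points remain, they form a uniform $k$-subset, so $\mathbb E|\phi_i-a|\le1/(2\sqrt k)+1/M$. These bounds sum to at most $N+1$.

The martingale $\sum_i(\mathbb 1\{\xi_i\le a\}-\phi_i)y_i$ has variance at most $M/4$. Its expected maximal absolute value is at most $N$, by Doob's $L_2$ inequality. The total is at most $3N$, and conditioning on the prefix condition multiplies it by at most $4/3$. ∎

### B. Proof of Theorem 1

Summing (4) shows that $\hat D_t(a)$ equals the counting error of the dither plus $n_1(a)-n_{t+1}(a)\in[-N,N]$. Lemma 1(i) gives both coverage bounds.

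Fix $a$ and $u$, and index the used rounds by $i\le T'$, where $\mathbb ET'=pT$. By (2) and (4),
$$p\,\mathrm{Reg}_T(a,u)\le\mathbb E\sum_{i\le T'}(n_i-n_{i+1})(q_{n_i}-u)+\mathbb E\sum_{i\le T'}(\mathbb 1\{\xi_i\le a\}-a)(q_{n_i}-u).$$

Let $R(n)=\sum_{j=1}^n\big(\tfrac12(q_{j-1}+q_j)-u\big)$. Since $|n_{i+1}-n_i|\le1$,
$$(n_i-n_{i+1})(q_{n_i}-u)=R(n_i)-R(n_{i+1})+\tfrac12|q_{n_{i+1}}-q_{n_i}|.$$
Also $R(n_1)-R(n)\le N|q_{n_1}-u|$ for every $n$. The first sum is therefore at most $N|r_1(a)-u|+hT'/2$.

For the shuffled dither, Lemma 1(ii) bounds the expected second sum by $4NB$ per block started. At most $1+pT/N^2$ blocks are started on average. For the plain dither, summation by parts bounds the second sum by $(B+hT')\log_2(2T)$. Dividing by $p$ completes the proof. ∎

### C. Proof of Theorem 2

By nestedness, there is $U_t\in[0,1]$ such that $c_t(a)=\mathbb 1\{U_t\le a\}$ for all $a\ne U_t$. By right-continuity,
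$$\sup_a|D_t(a)|\ge\sup_{a\in[0,1]}\Big|\sum_{i\le t}(\mathbb 1\{U_i\le a\}-a)\Big|.$$
Schmidt's theorem [26] states that, for any $U_1,\dots,U_T\in[0,1]$, the right side is at least $c\log T$ for some $t\le T$. ∎

### D. Proof of Lemma 2

Let $\check H_j\le H_j$ be the values of the minorant, and let $z_1\le\dots\le z_d$ be its slopes. Since $r_t^*\in(0,1]$, clipping does not affect coverage. Hence $J=J_t$ counts the slopes smaller than $r_t^*$.

It follows that $J$ minimizes $\check H_j-r_t^*\Omega_j$. It is also an endpoint or a kink of the minorant, so $\check H_J=H_J$. Thus $J$ minimizes
$$H_j-r_t^*\Omega_j=W(j)+\sum_{i\le j}\omega_i(b_{t,i}-r_t^*).$$
The last sum varies by at most one over $j$, which proves the first inequality.

Clipping can only decrease $(c_t(a_i)-a_i)(z_i-b_{t,i})$. Using $c_t(a_i)-a_i=\sum_{j\ge i}\pi_j-\mathbb 1\{J\ge i\}$, we obtain
$$\sum_i\omega_iy_{t,i}\le\sum_i\omega_i(c_t(a_i)-a_i)(z_i-b_{t,i})=\mathbb E_\pi W-W(J)-\mathbb E_\pi[H-\check H].$$
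The last expectation is nonnegative. ∎

### E. Proof of Lemma 3

Here $C$ denotes constants that depend only on $\kappa$, and $C_0$ is chosen large afterwards. Let $n_0=C_0Lm$, so that $n_0\le n/4$ and $\rho n_0=C_0L$. Steps 1, 2, and 3 use the second, third, and fourth quarters of the first $n$ inputs. There are fewer than $2^5\le2^L$ failure events below, each of probability at most $2^{-2L}$.

We use three tools.

**Coupling.** Any $k\ge n_0$ consecutive inputs contain an i.i.d. $\mu$-sample of size $\lfloor k/(2\kappa)\rfloor$, and are contained in one of size $\lceil2\kappa k\rceil$. Given the earlier past, each statement fails with probability at most $e^{-k/C}$.

For the first statement, mark $X_t$ with probability $1/(\kappa\,\frac{dP_t}{d\mu}(X_t))$. Marks occur with conditional probability $1/\kappa$, and marked points have conditional law $\mu$. For the second, generate each $X_t$ by rejection sampling from an i.i.d. $\mu$-stream, with acceptance rate $1/\kappa$. A binomial tail bound completes both arguments.

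**Covariances.** For a fixed map $\psi$ with $\|\psi\|\le1$ and dimension at most $2^L$, let $\Sigma=\mathbb E_\mu\psi\psi^\top$. Let $\hat\Sigma$ be its empirical version on $n_0$ consecutive inputs. With $K_1=8\kappa$, except with probability $2^{-2L}$,
$$K_1^{-1}(\Sigma+\rho I)\preceq\hat\Sigma+\rho I\preceq K_1(\Sigma+\rho I).\tag{11}$$
Indeed, under $\mu$ the matrix $(\Sigma+\rho I)^{-1/2}(\psi\psi^\top+\rho I)(\Sigma+\rho I)^{-1/2}$ has mean $I$ and norm at most $2/\rho$. By the matrix Chernoff bound [27], an average of $k$ independent copies lies between $I/2$ and $2I$, except with probability $2^{L+1}e^{-\rho k/16}$. The coupling then gives (11).

**Suprema.** If $Y=\sup_f\sum_if(Z_i)$, with independent $Z_i$ and $0\le f\le1$, then $Y$ is self-bounding. Hence $\mathbb Ee^Y\le e^{(e-1)\mathbb EY}$ [28, Thm. 6.12], and
$$\Pr\{Y>2\mathbb EY+x\}\le e^{-x}.\tag{12}$$

*Step 1: Learning a factorization.* We use $L$ batches of $m$ inputs. Consider a batch $Z_1,\dots,Z_m$ and the $k$ groups of $\mathcal G'$ not yet served. Stack these groups into a vector $\mathbf g(x)$.

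Set $M_0=I$. For each $x$, let
$$M_i(x)=\big(M_{i-1}^2+q\,\mathbf g(x)\mathbf g(x)^\top\big)^{1/2},$$
where $q=q_i(x)\ge0$ is the least value for which $\mathbf g(x)^\top M_i(x)^{-1}\mathbf g(x)\le1$. It exists because this quadratic form is continuous in $q$ and at most $\|\mathbf g(x)\|/\sqrt q$. Put $M_i=M_i(Z_i)$ and $Q=\sum_iq_i(Z_i)$. The matrix square root is monotone, so $M_i(x)\succeq M_{i-1}$.

The derivative of $\operatorname{tr}M_i(x)$ in $q$ is half the quadratic form. It exceeds $1/2$ for $q<q_i(x)$, so $\operatorname{tr}M_m-k\ge Q/2$.

Conversely, $\operatorname{tr}M_m-k$ is at most the nuclear norm of the matrix with columns $\sqrt{q_i(Z_i)}\,\mathbf g(Z_i)$. Since $\gamma_m\le\gamma$, this matrix is a product of two factors with Frobenius norms at most $\gamma\sqrt k$ and $\sqrt Q$. Hence $Q\le4\gamma^2k$ and $\operatorname{tr}M_m\le3\gamma^2k$.

Call $g$ *served* if $(M_m)_{gg}\le6\gamma^2$. At least half of the $k$ groups are served, so none remains after $L$ batches.

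Define $\tilde{\mathbf g}_i(x)=M_{i-1}M_i(x)^{-1}\mathbf g(x)$, with entries $\tilde g_i(x)$. Then $\tilde{\mathbf g}_i^\top M_{i-1}^{-1}\tilde{\mathbf g}_i\le1$. The Cauchy–Schwarz inequality, applied with the matrices $M_{i-1}$ and $M_i(x)-M_{i-1}$, gives
$$\tilde g_i(x)^2\le(M_{i-1})_{gg},\qquad(g(x)-\tilde g_i(x))^2\le(M_i(x)-M_{i-1})_{gg}.$$
By the first bound, the variables
$$Y_i=\frac{(g(Z_i)-\tilde g_i(Z_i))^2}{12\gamma^2}\,\mathbb 1\{(M_{i-1})_{gg}\le6\gamma^2\}$$
lie in $[0,1]$. By the second, $\sum_iY_i\le1/2$ if $g$ is served.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_i(\tfrac12\mathbb E[Y_i\mid\text{past}]-Y_i)$ is a supermartingale. Therefore
$$\sum_i\mathbb E[Y_i\mid\text{past}]\le2\sum_iY_i+8L,$$
except with probability $e^{-4L}$. Take a union bound over the at most $2|\mathcal G'|$ pairs of a batch and a remaining group. By (5) and Jensen's inequality, every served group then satisfies
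$$\mathbb E_\mu\Big(g-\frac1m\sum_i\tilde g_i\Big)^2\le108\kappa\gamma^2L\rho.$$

Let $\psi$ concatenate the vectors $L^{-1/2}M_m^{-1/2}\frac1m\sum_i\tilde{\mathbf g}_i$ of all batches. Each has norm at most $L^{-1/2}$, so $\|\psi\|\le1$. The dimension is at most $2|\mathcal G'|\le2^L$.

In the batch that serves $g$, let $w_g$ equal $\sqrt L/\Gamma$ times column $g$ of $M_m^{1/2}$. Let it vanish in the other batches. Then $\|w_g\|\le1$ and $\mathbb E_\mu e_g^2\le18\kappa\rho$.

*Step 2: Removing weak directions.* Compute $\hat\Sigma$ on $n_0$ new inputs. Project $\psi$ and all $w_g$ onto the span of the eigenvectors with eigenvalue above $3K_1^2\rho$.

By (11), unit vectors $w$ in this span satisfy $w^\top\Sigma w\ge2K_1\rho$. Unit vectors orthogonal to it satisfy $w^\top\Sigma w\le C\rho$. Working in this span from now on, and redefining $e_g$, we have
$$\Sigma\succeq2K_1\rho I,\qquad\mathbb E_\mu e_g^2\le C\rho,\qquad|e_g|\le2.\tag{13}$$
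If the span is trivial, all terms involving $\psi$ below vanish.

*Step 3: The prior.* Let $\hat P$ be the empirical law of $n_0$ new inputs. The coupling, (12) applied to $e_g^2/4$, and a union bound over $g$ give (7).

By (11) and (13), $\mathbb E_{\hat P}\psi\psi^\top\succeq\Sigma/(2K_1)$. Also, $\sum_g\beta_ge_g$ has $L_2$ norm at most $C\sqrt\rho\,\|\beta\|_1$ under both $\mu$ and $\hat P$. The triangle inequality gives (8).

By the coupling, it suffices to prove (9) for an i.i.d. sample $Z_1,\dots,Z_k$ of size $k=\lceil2\kappa n_0\rceil$. By homogeneity, it suffices to bound
$$Y=\sup_{u\in\mathcal U}\frac1k\sum_i|u(Z_i)|,\qquad\mathcal U=\{u:\mathbb E_\mu|u|+\rho\|\beta\|_1\le1\}.$$

Subtract from $e_g$ its $L_2(\mu)$ projection onto the linear functions of $\psi$, and call the result $e_g'$. By (13), the coefficient vector of the projection has norm at most $C$. Hence $|e_g'|\le C$ and $\mathbb E_\mu e_g'^2\le C\rho$. Every $u\in\mathcal U$ can be written as
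$$u=\langle\Sigma^{-1}\mathbb E_\mu[u\psi],\psi\rangle+\sum_g\beta_ge_g',$$
which shows that $|u|\le C/\rho$.

Let $s_i$ be independent uniform signs. Symmetrization and contraction [28, Ch. 11] give
$$\mathbb EY\le1+2\,\mathbb E\sup_{u\in\mathcal U}\frac1k\sum_is_iu(Z_i).$$
With $\varphi(x)=\frac1k\sum_is_i\psi(x)^\top\Sigma^{-1}\psi(Z_i)$, we have $|\varphi|\le1/\rho$ and
$$\begin{aligned}
\frac1k\sum_is_iu(Z_i)&=\mathbb E_\mu[u\varphi]+\sum_g\frac{\beta_g}k\sum_is_ie_g'(Z_i)\\
&\le1+\frac C{\rho^2}\,\mu\{|\varphi|>1\}+\frac1\rho\max_g\Big|\frac1k\sum_is_ie_g'(Z_i)\Big|.
\end{aligned}$$

For fixed $x$, the terms averaged in $\varphi(x)$ have magnitude and variance at most $1/\rho$. Bernstein's inequality gives
$$\Pr\{|\varphi(x)|>1\}\le2e^{-3\rho k/8}\le\rho^2,$$
where we used $\rho k\ge C_0L$ and $1/\rho\le2^L$. Bernstein's inequality also bounds the expected maximum over $g$ by $C(\sqrt{\rho L/k}+L/k)\le C\rho$. Thus $\mathbb EY\le C$.

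Finally, apply (12) to the functions $\rho|u|/C$ with $x=\rho k$. This bounds $Y$ by a constant, except with probability $e^{-\rho k}$, and proves (9). ∎

### F. Proof of Theorem 3

Fix an active epoch. By the choice of $m$, we have $\rho\varepsilon^2pn\le8C_0L$.

*Step 1: Tests and weights.* Recursion (10) is a contraction on $L_2(\hat P\times\pi)$, so $\hat{\mathbb E}f_l^2\le1$. For small $c$ we therefore always have $\sigma_{f,l}\le1/2$, $\eta\le1/2$, and $\lambda\le1/4$. In particular, the algorithm is well defined. Until the end of Step 3, we condition on a past for which (7)–(9) hold.

Write $f_l=\langle w_l,\Psi\rangle+e$. Here $\|w_0\|\le1$, the residual $e$ is either $0$ or $e_g\zeta_i$, and $w_{l+1}=w_l-\eta\hat{\mathbb E}[f_l\Psi]$. Using $2f_le\le f_l^2/2+2e^2$ and (7),
$$\begin{aligned}
\|w_{l+1}\|^2&\le\|w_l\|^2-2\eta\hat{\mathbb E}[f_l(f_l-e)]+\eta^2\hat{\mathbb E}f_l^2\\
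&\le\|w_l\|^2-\eta\hat{\mathbb E}f_l^2+2\eta K\rho.
\end{aligned}$$
For small $c$, we have $2\eta K\rho(n+1)\le2cC_0\le1$. It follows that $\sum_{l=0}^n\hat{\mathbb E}f_l^2\le2/\eta$, and that $\|w_l\|^2\le2$ and $|f_l|\le4$ for $l\le n$. Hence
$$\sum_{l=0}^n\sigma_{f,l}\le64c\kappa^2K^2L+16c\,C_0(2\kappa K+1)L.$$
Choose $c$ so that this is at most $L/2$. Then $\nu_{f,l}\le e^L\nu_{f,-1}$, and so $\Phi_0(0)\le p\theta n$.

*Step 2: One round before the alarm.* Let $S=S_{t-1}$, and let $\mathbb E_t$ denote expectation given the past. Abbreviate $C_{f,l}=\cosh(\lambda S(f_l))$. Unmarked sums range over $f\in\mathcal F$ and $0\le l\le n-t$.

For $|y|\le1$, we have $0\le\cosh(x+y)-\cosh x-y\sinh x\le y^2\cosh x$. As a function of the input and the outcome, the cost therefore splits as $W=u+u'$, where
$$u=\lambda\sum\nu_{f,l}\sinh(\lambda S(f_l))f_l,\qquad0\le u'\le\lambda^2\sum\nu_{f,l}C_{f,l}f_l^2.$$
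Each $f_l(x,\cdot)$ has mean zero under $\pi$, so $\mathbb E_\pi W=\mathbb E_\pi u'$. Apply (5) and (8) for each outcome $j$ and average over $\pi$. This gives
$$Q:=\mathbb E_t\mathbb E_\pi W\le\kappa K\lambda^2\sum\nu_{f,l}C_{f,l}(\hat{\mathbb E}f_l^2+\rho).\tag{14}$$

Let $A_t=\mathbb E_\pi W-\min_jW(j)$. Then $\mathbb E_\pi|W-\mathbb E_\pi W|\le2A_t$. Since $u=(W-\mathbb E_\pi W)-(u'-\mathbb E_\pi u')$,
$$\mathbb E_t\mathbb E_\pi|u|\le2\,\mathbb E_tA_t+2Q.\tag{15}$$

Let $z=\langle\Psi,S(\Psi)\rangle$. No alarm has been raised, so the tests of the second kind give $|z|\le8L/\lambda$ on the support of $\hat P\times\pi$. By (10), $S(f_l)-S(f_{l+1})=\eta\hat{\mathbb E}[f_lz]$. Convexity of $\cosh$, followed by (9), (5), and (15), yields
$$\begin{aligned}
\Phi_t(S)-\sum\nu_{f,l}C_{f,l+1}&\le\eta\hat{\mathbb E}[uz]\le\frac{p\theta}{2K\kappa}\hat{\mathbb E}|u|\\
&\le p\theta(\mathbb E_tA_t+Q)+p\theta\lambda\rho\,\Phi_t(S).
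\end{aligned}$$
Here (9) was applied to each $u(\cdot,j)$, whose residual coefficients satisfy $\|\beta\|_1\le\lambda\Phi_t(S)$.

Add $pQ$ to both sides. Using (14) and the identity $\nu_{f,l-1}+\sigma_{f,l}\nu_{f,l}=\nu_{f,l}$, we obtain
$$\begin{aligned}
\Phi_t(S)+pQ&\le\sum\nu_{f,l}(C_{f,l+1}+\sigma_{f,l}C_{f,l})+p\theta\,\mathbb E_tA_t\\
&\le\Phi_{t-1}(S)+p\theta\,\mathbb E_tA_t.
\end{aligned}$$

Put $R_t=\mathbb E_\pi W-W(J_t)$. Lemma 2 gives $0\le A_t\le R_t+1$. The round is used with probability $p$, so $\mathbb E_t\Phi_t(S_t)=\Phi_t(S)+pQ-p\,\mathbb E_tR_t$. Therefore
$$\mathbb E_t\Phi_t(S_t)+p(1-\theta)\mathbb E_tR_t\le\Phi_{t-1}(S_{t-1})+p\theta.\tag{16}$$

*Step 3: One epoch.* Let $\tau$ be the round of the alarm, or the last round of the epoch if there is none. Summing (16) up to $\tau$ gives
$$\mathbb E\Phi_\tau(S_\tau)+p(1-\theta)\,\mathbb E\sum_{t\le\tau}R_t\le2p\theta n.$$
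Since $\Phi_\tau\ge0$ and $R_t\ge-1$,
$$\mathbb E\sum_{t\le\tau}R_t\le\varepsilon n/8,\qquad\mathbb E\Phi_\tau(S_\tau)\le2pn.\tag{17}$$
An alarm implies $\Phi_\tau(S_\tau)\ge\nu_{f,-1}e^{8L}/2$. By Markov's inequality, its probability is at most $8n|\mathcal F|e^{-7L}/\theta\le2^{-L}$.

*Step 4: Coverage.* Without an alarm, the epoch contributes at most $16d'\Gamma L/\lambda$ to $|\hat D_t(a_i,g')|$, for all $t$, $i$, and $g'\in\mathcal G'$.

Each $g\in\mathcal G$ agrees with some $g'\in\mathcal G'$ on the first $n/4$ inputs. The sets $\{g_1\ne g_2\}$, for $g_1,g_2\in\mathcal G$, induce $2^{O(L)}$ patterns on $O(T)$ points. Consider an i.i.d. sample of size $k=O(T)$ with empirical law $\hat\mu$. By the relative VC inequalities [29, Thm. 5.1], except with probability $2^{-2L}$, all such sets $E$ satisfy
$$\mu(E)\le2\hat\mu(E)+CL/k,\qquad\hat\mu(E)\le2\mu(E)+CL/k.$$

Apply these with the coupling of Appendix E. The first gives $\mu\{g\ne g'\}=O(L/n)$. The second then shows that $g$ and $g'$ differ on $O(L)$ inputs of the epoch. This holds for all $g$ at once, except with probability $2^{-L}$.

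There are $O(\log T)$ epochs, and at most $16C_0L$ rounds lie outside active epochs. Summing the contributions gives $\Delta$. The total failure probability is at most $3T2^{-L}\le\delta$.

*Step 5: Regret.* Let $\bar y_t=\sum_i\omega_iy_{t,i}\le1$, with the weights of round $t$. By Lemma 2, $\bar y_t\le R_t$ up to the alarm, and $\bar y_t\le0$ whenever $W=0$. By (17) and Lemma 3, an active epoch contributes at most $\varepsilon n/8+n2^{-L}\le\varepsilon n/4$ in expectation. Thus $\mathbb E\sum_t\bar y_t\le\varepsilon T/2$.

Since $|y_{t,i}|\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$, the exponential weights satisfy
$$\sum_{t\text{ used}}y_{t,i}\le\sum_{t\text{ used}}\Big(\bar y_t+\frac\varepsilon2\Big)+\frac{2\ln d}\varepsilon.$$
Take expectations, divide by $p$, and apply (2). ∎

### G. Proofs of Theorem 4 and Corollary 1

Take $T$ inputs that attain $\gamma_T$, and let $A$ be their matrix of distinct group patterns. The dual formula for the factorization norm [30] states that
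$$\gamma_T=\max_{P,Q}\|P^{1/2}AQ^{1/2}\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm and $P,Q$ range over nonnegative diagonal matrices of trace one. Fix a maximizing pair, and let $\mu$ give the inputs the weights in $Q$. Define
$$\phi(x)=\big(\sqrt{P_{gg}}\,g(x)\big)_g,\qquad\Sigma=\mathbb E_\mu\phi\phi^\top,\qquad Z_t=\sum_{i\le t}(c_i(a)-a)\phi(X_i).$$
Then $\Sigma$ has rank at most $T$, and $\operatorname{tr}\Sigma^{1/2}=\gamma_T$. Let $\varrho$ denote the left side of the claimed inequality, so that $\mathbb E\|Z_t\|^2\le\varrho^2$ for all $t\le T$.

Put $\tau=\gamma_T/(2T)$ and $H=(\Sigma^{1/2}+\tau I)^{-1}$. Then $H\preceq I/\tau$ and $H\Sigma H\preceq I$. Since $x^2/(x+\tau)\ge x-\tau$, we also have $\operatorname{tr}(H\Sigma)\ge\gamma_T/2$.

Write $\bar a=\min\{a,1-a\}$, so that $\bar a\le|c_t(a)-a|\le1$. The input $X_t$ is independent of $Z_{t-1}$, and hence
$$\begin{aligned}
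\mathbb E[Z_t^\top HZ_t-Z_{t-1}^\top HZ_{t-1}]&\ge\bar a^2\operatorname{tr}(H\Sigma)-2\,\mathbb E|Z_{t-1}^\top H\phi(X_t)|\\
&\ge\bar a^2\gamma_T/2-2\varrho.
\end{aligned}$$
Summing over $t$ gives $2\varrho^2/\gamma_T+2\varrho\ge\bar a^2\gamma_T/2$. This fails if $\varrho<\bar a^2\gamma_T/5$, which proves Theorem 4.

For Corollary 1, the lower bound follows from Theorem 4 at $a=1/2$ and (3). For the upper bound, apply Theorem 3 with $a_i=i/(2T)$, $\varepsilon=1/\ln T$, and $\delta=T^{-2}$. Round all other levels to this grid. Then $L=O(V\log T)$, and $|D_t|\le T$ on the failure event. Applying (3) completes the proof. ∎
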